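# SHARP ORDERS OF RUNGE-KUTTA METHODS FOR DIFFERENTIAL VARIATIONAL INEQUALITIES OF INDEX ONE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the order of convergence of Runge-Kutta methods for differential variational inequalities (DVIs) whose data have locally Lipschitz derivatives and whose variational inequality (VI) is strongly monotone or, more generally, uniformly P. The methods have classical order at least two, have nodes in $[0,1]$ and impose the VI at every stage. We treat initial value problems and regular solutions of boundary value problems; for almost all boundary data every solution is regular. Nothing is assumed about the active constraints. If the convex constraint set is semialgebraic, or definable in an o-minimal structure, then states and controls converge with order two. The proof rests on a result of independent interest: every definable Lipschitz function is a difference of two convex Lipschitz functions. For an arbitrary closed convex set, no order above one can be guaranteed along a prescribed sequence of step sizes. However, repeated halving of almost every step size gives the error $o(h^{3/2})$. Examples show that these rates are sharp.

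**Key words:** *differential variational inequality, Runge-Kutta methods, differential Nash games, difference of convex functions, o-minimal structure*

**Mathematics Subject Classification:** *65K15, 65L06, 49M25, 26B25, 03C64*

## 1 Introduction

A DVI in the sense of Pang and Stewart [19] asks for a state $x:[0,T]\to\mathbb R^n$ and a control $u:[0,T]\to\mathbb R^m$ such that

$$\begin{aligned}\dot x(t)&=\Phi(t,x(t),u(t)),\\ u(t)&\in\mathcal S(K,F(t,x(t),\cdot)),\\ 0&=\Psi(x(0),x(T)).\end{aligned}\tag{1.1}$$

Here $K\subseteq\mathbb R^m$ is closed and convex, and $\mathcal S(K,G)$ is the set of all $u\in K$ with $G(u)^T(v-u)\ge0$ for every $v\in K$. We consider problems of index one, in which the VI determines $u$ as a Lipschitz function of $(t,x)$. This function is in general not differentiable, so the classical order theory of Runge-Kutta methods does not apply.

Convergence of Euler type schemes is proved in [19], and error bounds for linear problems are given in [4]. Steffensen [22] proved subsequential convergence of general Runge-Kutta schemes for affine initial value problems. Her experiments with differential Nash games suggested that a higher-order method brings some gain, though not its full order. She left open how the order of the ODE method interacts with the VI, how the order can be improved, and how boundary value problems can be treated. Runge-Kutta methods have recently also been used for polynomial DVIs [15].

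The closest results on orders above one come from neighbouring fields. Dontchev, Hager and Veliov [5] obtained order two for coercive optimal control problems with convex control constraints, *assuming* that the derivative of the optimal control has bounded variation. Griewank et al. [11] obtained order two for modified midpoint and trapezoidal rules when the vector field is composed of smooth functions and absolute values. For general Lipschitz ODEs, order $3/2$ is attained by randomized methods that draw new random nodes in each step [14, 17].

We determine the order for (1.1) without any hypothesis on the active constraints, which may change infinitely often. Let the data be smooth, let $F$ be strongly monotone or uniformly P in $u$, and let the scheme have classical order at least two (Assumption 2.1). Let $\varepsilon(h)$ be the maximal error in the states and controls near a regular solution (Definition 2.2). We prove the following.

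1. If $K$ is *tame*, that is, definable in an o-minimal structure, then $\dot u$ has bounded variation and $\varepsilon(h)=O(h^2)$. This covers polyhedra and the second-order, semidefinite and exponential cones, as well as their products and affine sections.
2. If $K$ is any closed convex set, then $\varepsilon(h)=O(h)$. The root mean square of $\varepsilon$ over $[H/2,H]$ is $O(H^{3/2})$, and $\varepsilon(2^{-l}h)=o(2^{-3l/2})$ for almost every $h$.
3. For no such scheme can the rates $O(h^2)$, $O(h)$ and $o(2^{-3l/2})$ be improved, even for affine DVIs with $m\le2$.

The main step towards the first result is Theorem 3.4: *every tame Lipschitz function is a difference of two convex Lipschitz functions.* This is classical for piecewise affine functions, but we know of no earlier proof in general, even for semialgebraic functions. It strengthens the fact that tame Lipschitz functions are semismooth [2]. The second result builds on an idea from numerical integration, where a random number of nodes [1] or a random dilation of a lattice [16, 23] improves the rate.

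Section 2 reduces the error of the scheme to a quadrature error. Section 3 treats tame sets and Section 4 arbitrary convex sets. Section 5 contains the examples that prove sharpness.

### 1.1 Applications

Consider a differential game in which player $\nu\in\{1,\dots,N\}$ chooses $u_\nu(t)\in K_\nu$ to minimize

$$\int_0^T\theta_\nu(t,y,u)\,dt+\sigma_\nu(y(T))\qquad\text{subject to}\quad\dot y=g(t,y,u),\quad y(0)=y^0 .$$

With $\mathcal H_\nu=\theta_\nu+p_\nu^Tg$, the necessary conditions for an open-loop Nash equilibrium consist of the state equation and

$$\dot p_\nu=-\nabla_y\mathcal H_\nu,\qquad p_\nu(T)=\nabla\sigma_\nu(y(T)),\qquad u_\nu(t)\in\mathcal S(K_\nu,\nabla_{u_\nu}\mathcal H_\nu).$$

This is a boundary value problem (1.1) for $x=(y,p_1,\dots,p_N)$. Optimal control is the case $N=1$. Perturbing the boundary data amounts to changing $y^0$ and adding linear terms to the $\sigma_\nu$.

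Suppose the game is discretized by a Runge-Kutta method with coefficients $a_{ij}$, nodes $c_i$, weights $\omega_i>0$ and one control per stage. The discrete necessary conditions then form a partitioned scheme with adjoint coefficients $\omega_j-\omega_ja_{ji}/\omega_i$; see [12]. Both parts have the same nodes if $\sum_j\omega_ja_{ji}=\omega_i(1-c_i)$ for all $i$. This holds for Heun's method, the implicit midpoint rule and the classical fourth-order method, so our analysis includes these discretizations.

## 2 Runge-Kutta Time-Stepping Scheme for DVIs

For $h\in(0,T]$ let $N_h=\lceil T/h\rceil$ and $t_k=\min\{kh,T\}$. Put $h_k=t_{k+1}-t_k$ and $t_{ki}=t_k+c_ih_k$. All steps have length $h$, except possibly the last. We study the scheme

$$\begin{aligned}X_{ki}&=x_k+h_k\sum_{j=1}^sa_{ij}\Phi(t_{kj},X_{kj},U_{kj}),\\ U_{ki}&\in\mathcal S(K,F(t_{ki},X_{ki},\cdot)),\\ x_{k+1}&=x_k+h_k\sum_{i=1}^s\omega_i\Phi(t_{ki},X_{ki},U_{ki}),\end{aligned}\tag{2.1}$$

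together with

$$\Psi(x_0,x_{N_h})=0.\tag{2.2}$$

To include partitioned methods, we allow the $a_{ij}$ to be diagonal $n\times n$ matrices. Unlike the scheme in [22], (2.1) imposes the VI at the stages. Remark 5.2 explains why.

**Assumption 2.1.**

1. $\Phi$ and $F$ are differentiable with locally Lipschitz derivatives, and $\Psi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is locally Lipschitz.
2. $K=K_1\times\dots\times K_N$ with nonempty closed convex factors, and there is $\mu>0$ such that
$$\max_\nu\,(F_\nu(t,x,u)-F_\nu(t,x,v))^T(u_\nu-v_\nu)\ge\mu\|u-v\|^2\tag{2.3}$$
for all $t\in[0,T]$, $x\in\mathbb R^n$ and $u,v\in\mathbb R^m$.
3. $\sum_ja_{ij}=c_iI$ with $c_i\in[0,1]$, $\sum_i\omega_i=1$ and $\sum_i\omega_ic_i=\frac12$.

For $N=1$, condition (2.3) is strong monotonicity. For $F=d+Dx+Eu$ it includes both settings of the convergence theorems in [22]: a positive definite $E$, and a box $K$ with a strictly diagonally dominant $E$ of positive diagonal.

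A continuous map $G$ satisfying (2.3) has exactly one solution $u\in\mathcal S(K,G)$ [9, Proposition 3.5.10]. If $\tilde u\in\mathcal S(K,\tilde G)$, then $(G_\nu(u)-\tilde G_\nu(\tilde u))^T(u_\nu-\tilde u_\nu)\le0$ for each $\nu$. Hence

$$\|u-\tilde u\|\le\mu^{-1}\|G(\tilde u)-\tilde G(\tilde u)\|.\tag{2.4}$$

The solution $S(t,x)$ of the VI in (1.1) is therefore locally Lipschitz, and so is

$$f(t,x):=\Phi(t,x,S(t,x)).$$

Let $x(\cdot;\xi)$ solve $\dot x=f(t,x)$, $x(0)=\xi$. The shooting map $\Gamma(\xi):=\Psi(\xi,x(T;\xi))$ is locally Lipschitz on the open set of those $\xi$ for which this solution exists on $[0,T]$. Its zeros correspond to the solutions of (1.1).

**Definition 2.2.** A solution $(x^*,u^*)$ of (1.1) is *regular* if there are $\kappa>0$ and a closed ball $\mathcal N$ with centre $\xi^*=x^*(0)$ in the domain of $\Gamma$ such that

$$\|\xi-\xi^*\|\le\kappa\|\Gamma(\xi)\|\quad\text{on }\mathcal N,\qquad\deg(\Gamma,\operatorname{int}\mathcal N,0)\ne0 .$$

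A solution is regular whenever $\Gamma$ is injective near $\xi^*$ with a Lipschitz inverse, since an injective continuous map has degree $\pm1$. This includes every initial value problem, where $\Gamma(\xi)=\xi-x^0$. Regularity is also generic.

**Proposition 2.3.** *Let Assumption 2.1 hold. For almost every $r\in\mathbb R^n$, all solutions of (1.1) with $\Psi$ replaced by $\Psi-r$ are regular.*

*Proof.* Let $\Sigma$ be the set where $\Gamma$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula, $\Gamma(\Sigma)$ is a null set. If $r\notin\Gamma(\Sigma)$ and $\Gamma(\xi^*)=r$, then

$$\Gamma(\xi)-r=\Gamma'(\xi^*)(\xi-\xi^*)+o(\|\xi-\xi^*\|)$$

with $\Gamma'(\xi^*)$ invertible. This gives the required inequality on a small ball. The linear homotopy to the first term shows that the degree is $\pm1$. □

From now on Assumption 2.1 is in force and a regular solution is fixed. Choose $R$ with $\|x(t;\xi)\|\le R-1$ for all $t\in[0,T]$ and $\xi\in\mathcal N$. We call a solution of (2.1), (2.2) *admissible* if $x_0\in\mathcal N$ and all $x_k$ and $X_{ki}$ have norm at most $R$. Its error is the largest of the numbers

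$$\|x_k-x^*(t_k)\|,\qquad\|X_{ki}-x^*(t_{ki})\|,\qquad\|U_{ki}-u^*(t_{ki})\|.$$

We let $\varepsilon(h)$ be the supremum of the errors of all admissible solutions. The letter $C$ denotes constants that are independent of $h$ and of $\xi\in\mathcal N$.

Put $w_\xi=\dot x(\cdot;\xi)$ and $w^*=w_{\xi^*}$. The Lipschitz continuity of $f$ and Gronwall's lemma give

$$\|\dot w_\xi\|_\infty\le C,\qquad\|w_\xi-w_{\xi'}\|_\infty\le C\|\xi-\xi'\|.\tag{2.5}$$

For a Lipschitz function $w$ on $[0,T]$ define the seminorm

$$Q_h(w)=\max_{0\le l\le N_h}\Big\|\sum_{k<l}h_k\sum_i\omega_iw(t_{ki})-\int_0^{t_l}w\,dt\Big\|.$$

Let $\chi$ be the 1-periodic function with $\chi(\tau)=\tau-1+\sum_{i:\,c_i>\tau}\omega_i$ on $[0,1)$. It is piecewise affine with slope one, and $\int_0^1\chi=0$ by Assumption 2.1. Writing $w$ as the integral of $\dot w$ yields

$$h_k\sum_i\omega_iw(t_{ki})-\int_{t_k}^{t_{k+1}}w\,dt=h_k\int_{t_k}^{t_{k+1}}\chi\Big(\frac{t-t_k}{h_k}\Big)\dot w(t)\,dt.\tag{2.6}$$

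On the right we may subtract any constant from $\dot w$. Consequently,

$$Q_h(w)\le C\min\{\|w\|_\infty,\ h\|\dot w\|_\infty,\ h^2\operatorname{Var}(\dot w)\},\tag{2.7}$$

where $\operatorname{Var}$ is the essential variation on $(0,T)$.

In the next lemma the local errors are summed before norms are taken, as in Spijker [21].

**Lemma 2.4.** *There are $\bar h,\kappa_1>0$ such that an admissible solution exists for every $h\in(0,\bar h]$. Every admissible solution, with $\xi=x_0$, satisfies*

$$\|\xi-\xi^*\|\le\kappa_1(Q_h(w_\xi)+h^2),\tag{2.8}$$

*and its error is at most $C(\|\xi-\xi^*\|+Q_h(w^*)+h^2)$. In particular, $\varepsilon(h)\le Ch$.*

*Proof.* Eliminating $U_{ki}=S(t_{ki},X_{ki})$ turns (2.1) into a Runge-Kutta method for $f$. Compose $f(t,\cdot)$ with the projection onto the ball of radius $R$. This makes $f$ bounded and Lipschitz and does not change the admissible solutions. For small $h$ the stage equations are contractions. Thus (2.1) has a unique solution for each $x_0=\xi\in\mathcal N$, and it depends continuously on $\xi$.

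Write $x=x(\cdot;\xi)$ and $e_k=\|x_k-x(t_k)\|$. Since $\sum_ja_{ij}=c_iI$,

$$\begin{aligned}X_{ki}&=x_k+c_ih_kf(t_k,x_k)+O(h^2),\\ x(t_{ki})&=x(t_k)+c_ih_kf(t_k,x(t_k))+O(h^2).\end{aligned}$$

Hence $\|X_{ki}-x(t_{ki})\|\le C(e_k+h^2)$. Summing the last line of (2.1), we obtain

$$e_l\le Q_h(w_\xi)+C\sum_{k<l}h_k(e_k+h^2).$$

The discrete Gronwall lemma gives

$$\max_ke_k+\max_{k,i}\|X_{ki}-x(t_{ki})\|\le C(Q_h(w_\xi)+h^2)\le Ch.\tag{2.9}$$

For small $h$ all nodes and stages therefore have norm at most $R$.

The continuous map $\Gamma_h(\xi)=\Psi(\xi,x_{N_h})$ satisfies

$$\|\Gamma_h(\xi)-\Gamma(\xi)\|\le C(Q_h(w_\xi)+h^2)\le Ch.$$

For small $h$ it has the same degree on $\mathcal N$ as $\Gamma$, so it has a zero. At any zero, Definition 2.2 yields (2.8). The error bound follows from (2.5), (2.7), (2.9) and the Lipschitz continuity of $S$. □

## 3 Second-Order Convergence for Tame Sets

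By (2.7) and Lemma 2.4, order two follows from a uniform bound on $\operatorname{Var}(\dot w_\xi)$. We derive this bound from a general theorem on Lipschitz functions.

Fix an o-minimal structure on the real field. This is a collection of subsets of the spaces $\mathbb R^d$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members in $\mathbb R$ are required to be finite unions of points and intervals. We call its members *tame*, and we call a map tame if its graph is. The semialgebraic sets form such a structure, and there are larger ones that contain the exponential function. We use the following facts from [6, 7].

- Anything defined from tame objects by a first-order formula is tame. This applies to derivatives and infima.
- A tame subset of $\mathbb R^d$ with empty interior is nowhere dense and has dimension less than $d$. Projections do not increase dimension.
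- Given finitely many tame sets and maps, the space has a finite cylindrical decomposition into $C^2$ cells such that each set is a union of cells and each map is $C^2$ on each cell of its domain. The cells over a base cell are the graphs of finitely many ordered tame $C^2$ functions and the bands that these graphs delimit.

We need uniformity in parameters. A *family* in $\mathbb R^d$ is a tame set $U\subseteq\mathbb R^p\times\mathbb R^d$, with fibres $U_b$ for $b\in\mathbb R^p$. It is *bounded* if all fibres lie in the unit ball. Finitely many families $Z^j\subseteq U$ *almost cover* $U$ if $U_b\setminus\bigcup_jZ^j_b$ is nowhere dense for every $b$. In a cell decomposition of $U$, the cells with open fibres almost cover $U$. A set is *$M$-quasiconvex* if any two of its points $z,\tilde z$ are joined within it by a path of length at most $M\|z-\tilde z\|$.

The next two lemmas follow Kurdyka's construction of Lipschitz cells [18]; see also [20]. What we add is part 3 of Lemma 3.2.

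**Lemma 3.1.** *Let $U$ be a bounded family in $\mathbb R^d$ and let $\delta>0$. Then $U$ is almost covered by finitely many families $W$ with open fibres, for each of which there are unit vectors $v_1,\dots,v_{2d}$ with the following property. Up to a tame set of dimension at most $d-2$, every boundary $\partial W_b$ is contained in $2d$ tame $C^1$ hypersurfaces, the $j$-th of which has at each point a unit normal within distance $\delta$ of $v_j$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. By cell decomposition we may assume that

$$U_b=\{(z',y):z'\in B_b,\ \alpha_b(z')<y<\beta_b(z')\},$$

with $B_b$ open and $\alpha_b,\beta_b$ of class $C^1$. Split $B$ into finitely many tame parts, on each of which the upward unit normals of the two graphs stay within $\delta$ of two fixed unit vectors. Apply the induction hypothesis to each part. For each resulting family $B'$, let $W$ be the part of $U$ over $B'$. Then $\partial W_b$ lies in the union of the two graphs over $B'_b$ and the cylinder $\partial B'_b\times\mathbb R$. The graphs supply two hypersurfaces and the cylinder supplies the other $2d-2$. □

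**Lemma 3.2.** *Let $U$ be a bounded family in $\mathbb R^d$, $d\ge1$, and let $A$ be a tame map from $U$ to the symmetric $d\times d$ matrices. Then there are $M\geq1$ and finitely many families $Z$ that almost cover $U$, each of which has the following properties in suitable orthonormal coordinates $(z',y)$ independent of $b$.*

1. *$Z_b=\{(z',y):z'\in B_b,\ \alpha_b(z')<y<\beta_b(z')\}$, where $B$ and $\alpha<\beta$ are tame, $B_b$ is open, and $\alpha_b,\beta_b$ are $C^1$ with gradients bounded by $M$.*
2. *$B_b$ and $Z_b$ are $M$-quasiconvex.*
3. *For the unit vector $e$ of the $y$-axis, $e^TAe$ has constant sign (positive, negative or zero) on $Z$, and $\|A\|\le M|e^TAe|$.*

*Proof.* For a symmetric $A_0$ of spectral norm one and unit vectors $v_1,\dots,v_{2d}$, consider

$$\max_{\|e\|=1}\min\{|e^TA_0e|,|v_1^Te|,\dots,|v_{2d}^Te|\}.$$

This number is positive, because a product of nonzero homogeneous polynomials does not vanish on the whole sphere. By compactness it is at least some $2\delta>0$ that depends only on $d$.

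Split $U$ into the set where $A=0$ and finitely many tame sets on which $A/\|A\|$ stays within $\delta$ of a fixed $A_0$ of norm one. On the first set choose $A_0$ arbitrarily. Apply Lemma 3.1 to each part, and for each resulting $W$ choose a maximizing $e$. Then part 3 holds on $W$ with the constant $1/\delta$. Moreover, the unit normals $v$ of the $2d$ hypersurfaces satisfy $|v^Te|\ge\delta$.

Take $e$ as the last coordinate direction and choose a cell decomposition compatible with $W$. It suffices to consider base cells $B$ with open fibres. Since $W_b$ is open and bounded, merging adjacent cells writes the part of $W$ over $B$ as a finite union of bands $\{\alpha<y<\beta\}$ whose bounding graphs lie in $\partial W_b$.

Consider the $2d$ sets of points $z'\in B_b$ at which the graph of $\alpha_b$ lies in one of the hypersurfaces. They are tame and cover $B_b$ up to a nowhere dense set, so their interiors have a dense union. Over these interiors the graph has the tangent plane of the hypersurface, whence $\|\nabla\alpha_b\|\le1/\delta$. By continuity this holds on all of $B_b$. The same argument applies to $\beta_b$, which proves part 1.

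If $d=1$, the base is a point. Otherwise we apply the lemma in dimension $d-1$, with $A=0$, to $B$. After subdividing, we may thus assume that $B_b$ is $M'$-quasiconvex for a constant $M'$. Given two points of $Z_b$, choose $\theta\in(0,1)$ such that the first lies on the graph of $(1-\theta)\alpha_b+\theta\beta_b$. Lift a short path between their projections to this graph, and finish with a vertical segment. The total length is at most $1+M'(1+2/\delta)$ times the distance of the points. This proves part 2. □

For a convex set $\Omega$, let $\mathrm{DC}_L(\Omega)$ be the set of differences of two convex $L$-Lipschitz functions on $\Omega$. We write

$$\Delta^2_\tau g(t)=g(t+\tau)-2g(t)+g(t-\tau).$$

The following is the mixing lemma of Veselý and Zajíček [24]. We include a proof to keep track of the constant.

**Lemma 3.3.** *Let $\Omega$ be open and convex, and let $g_1,\dots,g_k\in\mathrm{DC}_L(\Omega)$. Let $g$ be $L$-Lipschitz with $g(z)\in\{g_1(z),\dots,g_k(z)\}$ for all $z\in\Omega$. Then $g\in\mathrm{DC}_{L'}(\Omega)$, where $L'$ depends only on $k$ and $L$.*

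*Proof.* Let $\psi$ be the sum of the $2k$ convex parts, so that all $\psi\pm g_i$ are convex. Then each $2\psi+|g_i-g_j|$ is a maximum of two convex functions, and

$$\Theta=\psi+\sum_{i<j}(2\psi+|g_i-g_j|)$$

is convex. Its Lipschitz constant is bounded in terms of $k$ and $L$. It suffices to show that $\Theta+g$ is convex on each line.

Fix a point $t$ of the line in $\Omega$. There are indices $i,j$ and a sequence $\tau\searrow0$ along which $g(t+\tau)=g_i(t+\tau)$ and $g(t-\tau)=g_j(t-\tau)$. By continuity, $g_i(t)=g_j(t)=g(t)$. Hence

$$\Delta_\tau^2g(t)=\Delta^2_\tau g_i(t)+(g_j-g_i)(t-\tau)\ge\Delta^2_\tau g_i(t)-\Delta^2_\tau|g_i-g_j|(t).$$

It follows that $\Delta^2_\tau(\Theta+g)(t)\ge\Delta^2_\tau(\psi+g_i)(t)\ge0$ along the sequence. Thus, for $\epsilon>0$ and affine $\ell$, the function $\Theta+g+\epsilon t^2-\ell$ has no local maximum. So $\Theta+g+\epsilon t^2$ lies below its chords, and we let $\epsilon\to0$. □

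**Theorem 3.4.** *Let $V$ be a family in $\mathbb R^d$, and let $g:V\to\mathbb R$ be tame with every $g_b=g(b,\cdot)$ being $L$-Lipschitz on $V_b$. Then there is $L'$ such that every $g_b$ is the restriction of a function in $\mathrm{DC}_{L'}(\mathbb R^d)$. In particular, every tame Lipschitz function is a difference of two convex Lipschitz functions.*

*Proof.* We use induction on $d$, for all parameter spaces at once. The case $d=0$ is trivial. The proof has three steps. We first represent $g_b$ on a cell by Lipschitz functions of $d-1$ variables, then glue the cells together in the unit ball, and finally pass to $\mathbb R^d$.

The extension $z\mapsto\inf_{\tilde z\in V_b}(g_b(\tilde z)+L\|z-\tilde z\|)$, taken to be zero if $V_b$ is empty, is tame and $L$-Lipschitz. We may therefore assume that $V_b=\mathbb R^d$.

*Step 1.* Let $\mathbb B$ be the open unit ball. By cell decomposition there is a family $U$ such that $U_b$ is open and dense in $\mathbb B$ and $g_b$ is $C^2$ on $U_b$. Apply Lemma 3.2 with $A=\nabla^2g_b$ and fix one of the families $Z$. We claim that $g_b$ agrees on $Z_b$ with a function in $\mathrm{DC}_{L_1}(\mathbb R^d)$, where $L_1$ is independent of $b$.

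If $e^TAe=0$ on $Z$, then $A=0$, and $g_b$ is affine on the connected set $Z_b$. Otherwise we may assume $e^TAe>0$, after replacing $g$ by $-g$ if necessary. Then $q=\partial_yg_b$ satisfies

$$|q|\le L,\qquad\partial_yq>0,\qquad\|\nabla q\|\le M\,\partial_yq\qquad\text{on }Z_b.\tag{3.1}$$

For $\lambda\in\mathbb R$ and $z'\in B_b$ define

$$\eta_{b,\lambda}(z')=\sup\big(\{\alpha_b(z')\}\cup\{y:(z',y)\in Z_b,\ q(z',y)\le\lambda\}\big).$$

This function is tame in $(b,\lambda,z')$ and lies between $\alpha_b$ and $\beta_b$. Within $Z_b$ we have $q<\lambda$ exactly below its graph and $q>\lambda$ exactly above it. Both sets are open and $\alpha_b,\beta_b$ are continuous, so $\eta_{b,\lambda}$ is continuous.

Where $\alpha_b<\eta_{b,\lambda}<\beta_b$, it solves $q(z',\eta_{b,\lambda}(z'))=\lambda$. There the implicit function theorem and (3.1) give $\|\nabla\eta_{b,\lambda}\|\le M$. By tameness, any segment in $B_b$ splits into finitely many points and intervals on which $\eta_{b,\lambda}$ equals $\alpha_b$, equals $\beta_b$, or lies strictly between them. Thus $\eta_{b,\lambda}$ is $M$-Lipschitz on each segment. By quasiconvexity it is $M^2$-Lipschitz on $B_b$.

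Now integrate $q=-L+\int_{-L}^L\mathbf 1_{\{q>\lambda\}}\,d\lambda$ with respect to $y$. For $(z',y)\in Z_b$ this gives

$$g_b(z',y)=g_b(z',\alpha_b(z'))+L\alpha_b(z')-Ly+\int_{-L}^L\max\{0,\,y-\eta_{b,\lambda}(z')\}\,d\lambda.\tag{3.2}$$

The functions $g_b(z',\alpha_b(z'))+L\alpha_b(z')$ and $\eta_{b,\lambda}(z')$ form tame, uniformly Lipschitz families in $d-1$ variables. By induction they extend to functions in $\mathrm{DC}_{L_0}(\mathbb R^{d-1})$, with $L_0$ independent of $b$ and $\lambda$. If $\eta_{b,\lambda}=\varphi-\psi$ is such a representation, then

$$\max\{0,\,y-\eta_{b,\lambda}\}=\max\{\varphi,\,y+\psi\}-\varphi\in\mathrm{DC}_{L_0+1}(\mathbb R^d).$$

Replace the integral in (3.2) by Riemann sums. The resulting functions lie in $\mathrm{DC}_{L_1}(\mathbb R^d)$ with $L_1=L_0+L+2L(L_0+1)$. They converge to $g_b$ on $Z_b$, because the integrand is monotone in $\lambda$. Normalize their second convex parts to vanish at a point of $Z_b$. By the Arzelà-Ascoli theorem, both convex parts converge locally uniformly along a subsequence. This proves the claim.

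*Step 2.* The closures of the finitely many sets $Z_b$ cover $\mathbb B$. By continuity, $g_b$ agrees at each point of $\mathbb B$ with one of the functions from Step 1. Lemma 3.3 shows that $g_b\in\mathrm{DC}_{L'}(\mathbb B)$, with $L'$ independent of $b$.

*Step 3.* Apply Steps 1 and 2 to the family $g_b(\rho z)/\rho$ with parameters $b$ and $\rho>0$. It follows that $g_b\in\mathrm{DC}_{L'}(\rho\mathbb B)$ for a constant $L'$ independent of $b$ and $\rho$. Let $\rho\to\infty$ and use the Arzelà-Ascoli theorem once more. □

We return to the DVI. The next lemma is a discrete form of the composition rule for differences of convex functions [13]. For a sequence we write $\Delta^2q_j=q_{j+1}-2q_j+q_{j-1}$.

**Lemma 3.5.** *Let $g\in\mathrm{DC}_L(\mathbb R^d)$ and $q_0,\dots,q_l\in\mathbb R^d$. Then*

$$\sum_{j=1}^{l-1}|\Delta^2g(q_j)|\le4L\Big(\sum_{j=1}^{l-1}\|\Delta^2q_j\|+\max_j\|q_{j+1}-q_j\|\Big).$$

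*Proof.* For a convex $L$-Lipschitz function $\varphi$,

$$\Delta^2\varphi(q_j)\ge2\varphi(q_j+\tfrac12\Delta^2q_j)-2\varphi(q_j)\ge-L\|\Delta^2q_j\|.$$

Hence $|\Delta^2\varphi(q_j)|\le\Delta^2\varphi(q_j)+2L\|\Delta^2q_j\|$. The sum of the $\Delta^2\varphi(q_j)$ telescopes and is at most $2L\max_j\|q_{j+1}-q_j\|$. Apply this to both convex parts of $g$. □

**Theorem 3.6.** *Let Assumption 2.1 hold, let $K$ be tame, and let $(x^*,u^*)$ be a regular solution of (1.1). Then $\dot u^*$ and $\ddot x^*$ have bounded variation. For all $h\in(0,\bar h]$ the scheme has an admissible solution, and*

$$\varepsilon(h)\le Ch^2.$$

*Proof.* Let $\mathcal E$ be the semialgebraic set of matrices $E$ with $\max_\nu(Ev)_\nu^Tv_\nu\ge\mu\|v\|^2$ for all $v$. By (2.3) it contains every Jacobian $D_uF$. For $E\in\mathcal E$ and $q\in\mathbb R^m$, let $P_E(q)$ be the solution of the VI on $K$ for the map $u\mapsto q+Eu$. The map $(E,q)\mapsto P_E(q)$ is tame, and it is $\mu^{-1}$-Lipschitz in $q$ by (2.4). Theorem 3.4 and Lemma 3.5, applied to its components, give

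$$\sum_j\|\Delta^2P_E(q_j)\|\le C_1\Big(\sum_j\|\Delta^2q_j\|+\max_j\|q_{j+1}-q_j\|\Big)\tag{3.3}$$

for all finite sequences, with $C_1$ independent of $E\in\mathcal E$.

Let $\xi\in\mathcal N$, $x=x(\cdot;\xi)$, $u(t)=S(t,x(t))$ and $z(t)=(t,x(t),u(t))$. Uniformly in $\xi$, the function $z$ is bounded and Lipschitz, and $\|\Delta^2_\tau x\|\le C\tau^2$. Consider an interval $J\subseteq[0,T]$ of length at most $\ell$. Fix $\bar t\in J$ and put

$$E=D_uF(z(\bar t)),\qquad q(t)=F(z(t))-Eu(t).$$

Then $u(t)=P_E(q(t))$, and $q$ is uniformly Lipschitz. Since $F'$ is locally Lipschitz,

$$\Delta_\tau^2(F\circ z)(t)=F'(z(t))\Delta^2_\tau z(t)+O(\tau^2)=D_uF(z(t))\Delta^2_\tau u(t)+O(\tau^2).$$

Therefore

$$\|\Delta^2_\tau q(t)\|\le C_2\ell\,\|\Delta^2_\tau u(t)\|+C_2\tau^2\qquad\text{whenever }t\pm\tau\in J,$$

with $C_2$ independent of $\xi$, $J$ and $\ell$. Choose $\ell$ such that $C_1C_2\ell\le\frac12$. On an equidistant grid $(s_j)$ of $J$ with spacing $\tau$, inequality (3.3) becomes

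$$\sum_j\|\Delta^2_\tau u(s_j)\|\le\frac12\sum_j\|\Delta^2_\tau u(s_j)\|+C\tau .$$

Hence the sum is at most $2C\tau$. The same expansion for $w_\xi=\Phi\circ z$ gives $\sum_j\|\Delta^2_\tau w_\xi(s_j)\|\le C\tau$.

The piecewise linear interpolants of $u$ and $w_\xi$ on this grid thus have derivatives of variation at most $C$. As $\tau\to0$ they converge uniformly. By lower semicontinuity of the variation, $\dot u$ and $\dot w_\xi$ have variation at most $C$ in the interior of $J$.

Split $[0,T]$ into $\lceil T/\ell\rceil$ such intervals. The jumps at their common endpoints are bounded by twice the Lipschitz constants. Hence

$$\operatorname{Var}(\dot u)+\operatorname{Var}(\dot w_\xi)\le C\qquad\text{for all }\xi\in\mathcal N.$$

Now (2.7) gives $Q_h(w_\xi)\le Ch^2$, and Lemma 2.4 completes the proof. □

**Remark 3.7.** For a single solution, the variation bound uses neither Definition 2.2 nor the global validity of (2.3). It needs only that $u$ is Lipschitz and that $D_uF\in\mathcal E$ along the solution. So for optimal control problems with smooth data and a tame convex control set, the bounded variation hypothesis of [5] holds for every Lipschitz optimal control along which $\nabla^2_{uu}\mathcal H$ is positive definite.

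**Remark 3.8.** The state estimates in Lemma 2.4 hold for any locally Lipschitz $f$. If $f$ is also tame, Theorem 3.4 and Lemma 3.5 with $q_j=(s_j,x(s_j))$ bound $\operatorname{Var}(\dot w_\xi)$ directly. Our schemes therefore have order two for every ODE with a tame, locally Lipschitz right-hand side.

## 4 Convergence for Arbitrary Convex Sets

For a general convex set, $\dot u$ need not be more than bounded and measurable (Lemma 5.3). By (2.6), the error then measures how strongly $\ddot x$ oscillates at the frequencies $j/h$. A fixed function cannot oscillate strongly at many frequencies, so most step sizes are good.

For $g\in L^2(0,T)$ put

$$\mathcal Cg(\theta)=\sup_{0\le t\le T}\Big\|\int_0^tg(\tau)e^{2\pi i\theta\tau}d\tau\Big\|.$$

The Carleson-Hunt theorem for Fourier integrals ([3], [10, Chapter 6]) states that $\|\mathcal Cg\|_{L^2(\mathbb R)}\le C\|g\|_{L^2}$. The substitution $\theta=j/h$ gives

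$$\int_0^\infty\mathcal Cg(j/h)^2\,\frac{dh}{h^2}\le\frac Cj\|g\|_{L^2}^2,\qquad j=1,2,\dots\tag{4.1}$$

Let $\mathbb P_H$ be the uniform distribution of $h$ on $[H/2,H]$, and let $\|\cdot\|_H$ be the norm of $L^2(\mathbb P_H)$.

**Lemma 4.1.** *Let $w$ be $L$-Lipschitz on $[0,T]$. With constants that depend only on $T$, $n$ and the scheme,*

1. *$\int_0^TQ_h(w)^2h^{-4}\,dh\le CL^2$;*
2. *if $\|w\|_\infty\le L\delta$ and $H\le T$, then $\|Q_h(w)\|_H\le CL(H\delta^{1/2}+H^2)$.*

*Proof.* The function $\chi$ has mean zero and bounded variation on a period. So its Fourier coefficients satisfy $\hat\chi_0=0$ and $|\hat\chi_j|\le C/|j|$. Sum (2.6) over the steps of length $h$ and insert the Fourier series, which converges in $L^2$ on bounded intervals. A shorter last step contributes at most $CLh^2$. Since $w$ is real, we obtain

$$Q_h(w)\le C\sum_{j\ge1}\frac hj\,\mathcal C\dot w(j/h)+CLh^2.\tag{4.2}$$

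By (4.1), the $j$-th term has norm at most $CLj^{-3/2}$ in $L^2(h^{-4}dh)$. Minkowski's inequality proves part 1.

For part 2, note that (4.1) implies $\|\mathcal Cg(j/h)\|_H\le C(H/j)^{1/2}\|g\|_{L^2}$. Integration by parts gives

$$\mathcal C\dot w(\theta)\le2\|w\|_\infty+2\pi\theta\,\mathcal Cw(\theta),\qquad\theta>0.$$

Using the first bound with $g=\dot w$ and with $g=w$, we see that the $j$-th term of (4.2) has $\|\cdot\|_H$-norm at most

$$CL\min\{(H/j)^{3/2},\ \delta(H/j)^{1/2}\}.$$

Use the second expression for $j\le H/\delta$ and the first for $j>H/\delta$. Both sums are at most $CLH\delta^{1/2}$. □

For initial value problems, part 1 is all that is needed. For boundary value problems the discrete initial value depends on $h$, and it might select a trajectory for which this particular $h$ is bad. Part 2 shows that this is rare.

**Theorem 4.2.** *Let Assumption 2.1 hold and let $(x^*,u^*)$ be a regular solution of (1.1). Then*

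$$\Big(\frac2H\int_{H/2}^H\varepsilon(h)^2\,dh\Big)^{1/2}\le CH^{3/2}\qquad\text{for all }H\in(0,\bar h],$$

*and for almost every $h>0$,*

$$\varepsilon(2^{-l}h)=o(2^{-3l/2})\qquad(l\to\infty).$$

*Proof.* Let $D(h)$ be the largest distance from $\xi^*$ of a zero of $\Gamma_h$ in $\mathcal N$. Both $D$ and $\varepsilon$ are upper semicontinuous on each interval where $N_h$ is constant, so they are measurable. Put $b(h)=Q_h(w^*)+h^2$. Let $\tilde D(h)=D(h)$ if $D(h)>2\kappa_1b(h)$, and $\tilde D(h)=0$ otherwise. By Lemma 2.4,

$$\varepsilon(h)\le C(b(h)+\tilde D(h)),\qquad\tilde D(h)\le Ch.\tag{4.3}$$

We first show that

$$\mathbb P_H(\tilde D>\lambda)\le CH^2/\lambda\qquad\text{for all }\lambda>0.\tag{4.4}$$

Suppose that $\delta/2<\tilde D(h)\le\delta$, and let $\xi$ be a zero at distance $D(h)$. By (2.8),

$$D(h)\le\kappa_1b(h)+\kappa_1Q_h(w_\xi-w^*),$$

and hence $Q_h(w_\xi-w^*)\ge\delta/(4\kappa_1)$.

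By (2.5) and (2.7), the map $\xi\mapsto Q_h(w_\xi-w^*)$ has a Lipschitz constant $L_Q$ that is independent of $h$. Choose a net of $\{\xi\in\mathcal N:\|\xi-\xi^*\|\le\delta\}$ with mesh $\delta/(8\kappa_1L_Q)$. It can be chosen independently of $h$, with a number of points that is bounded independently of $\delta$. Some net point $\xi'$ satisfies

$$Q_h(w_{\xi'}-w^*)\ge\delta/(8\kappa_1).$$

For each net point, part 2 of Lemma 4.1 applies to $w_{\xi'}-w^*$ because of (2.5). For $\delta\ge H^2$, Chebyshev's inequality therefore yields

$$\mathbb P_H(\delta/2<\tilde D\le\delta)\le C\,\frac{H^2\delta}{\delta^2}=\frac{CH^2}{\delta}.$$

For $\delta<H^2$ this bound is trivial. Summing over $\delta=2\lambda,4\lambda,\dots$ proves (4.4).

From (4.3) and (4.4) we get

$$\|\tilde D\|_H^2=\int_0^{CH}2\lambda\,\mathbb P_H(\tilde D>\lambda)\,d\lambda\le CH^3.$$

Part 1 of Lemma 4.1 gives $\|b\|_H\le CH^{3/2}$. This proves the first assertion.

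For the second it suffices to consider $h\in[\bar h/2,\bar h]$. Part 1 of Lemma 4.1 implies

$$\int_{\bar h/2}^{\bar h}\sum_{l\ge0}2^{3l}b(2^{-l}h)^2\,dh<\infty,$$

so $b(2^{-l}h)=o(2^{-3l/2})$ almost everywhere. With $H_l=2^{-l}\bar h$, inequality (4.4) gives $\mathbb P_{H_l}(\tilde D>H_l^{7/4})\le CH_l^{1/4}$. By the Borel-Cantelli lemma, $\tilde D(2^{-l}h)=O(2^{-7l/4})$ almost everywhere. The assertion follows from (4.3). □

**Remark 4.3.** The proof uses only the local Lipschitz continuity of $f$, $S$ and $\Psi$. In particular, the estimates for the state hold for Heun's method applied to any ODE that is Lipschitz in $(t,x)$.

## 5 Examples

We now show that the rates are sharp. Fix any scheme satisfying Assumption 2.1 and let $T=1$. Both examples are affine initial value problems with $E=I$. They take the form considered in [22] when $t$ is added as a state variable.

### 5.1 Example 1

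Let $\dot x=u$, $x(0)=0$, $K=[0,1]$ and $F=u-(t-\frac12)$. Then $u(t)=\max\{0,t-\frac12\}$.

**Proposition 5.1.** *For this problem, $\limsup_{h\to0}\varepsilon(h)/h^2>0$.*

*Proof.* Choose $\theta\in(0,1)$ with $\int_\theta^1\chi\ne0$, and let $h=1/(2(k+\theta))$ for a large integer $k$. By (2.6), only the step containing $t=\frac12$ contributes to the error. Its contribution is $h^2\int_\theta^1\chi$. □

**Remark 5.2.** Two features of our schemes cannot simply be dropped. Let $1/h$ be an integer.

First, suppose that one control per step is used and the VI is imposed at the right endpoint, as in [22]. For $\dot x=u$ with $u(t)=t$, the final error is then $h/2$, whatever the tableau. The implicit midpoint rule also uses one control per step, and it is covered by our theorems.

Second, the parts of a partitioned method need common nodes. Consider $\dot x_1=\dot x_2=1$ and $\dot x_3=\max\{0,x_1-x_2\}$ with $x(0)=0$. Use the trapezoidal rule, with row sums $0,1$, for $x_1$, and its adjoint partner, with row sums $\frac12,\frac12$, for $x_2$. The computed value of $x_3(1)$ is $h/4$ instead of $0$.

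### 5.2 Example 2

Let $m=2$, $\dot x=u_1$, $x(0)=0$ and $F=u-(t,0)^T$. Then $u(t)$ is the projection of $(t,0)^T$ onto $K$.

**Lemma 5.3.** *For every measurable $g$ with $|g|\le\frac14$ there is a compact convex set $K\subset\mathbb R^2$ for which $\dot u_1=\frac12+g$ almost everywhere.*

*Proof.* Define

$$u_1(t)=\int_0^t(\tfrac12+g),\qquad v=t-u_1,\qquad u_2(t)=\Big(4+2\int_0^tv\,\dot u_1\Big)^{1/2},\qquad\sigma=\frac v{u_2}.$$

Then $\dot u_1,\dot v\in[\frac14,\frac34]$, $u_2\ge2$, $0\le\sigma\le\frac38$ and $\dot u_2=\sigma\dot u_1$. Moreover $u_2\dot\sigma=\dot v-\sigma^2\dot u_1>0$, so $\sigma$ is increasing. For all $t,t'\in[0,1]$ it follows that

$$\big((t,0)^T-u(t)\big)^T(u(t')-u(t))=u_2(t)\int_t^{t'}(\sigma(t)-\sigma(\tau))\,\dot u_1(\tau)\,d\tau\le0 .$$

Hence $u(t)$ is the projection of $(t,0)^T$ onto $K=\operatorname{conv}u([0,1])$. □

**Theorem 5.4.** *Let $(\gamma_l)$ be any sequence of positive numbers tending to zero.*

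1. *For every sequence of step sizes $h^{(l)}\to0$ there is a compact convex $K\subset\mathbb R^2$ such that*
$$\limsup_{l\to\infty}\frac{\varepsilon(h^{(l)})}{\gamma_l\,h^{(l)}}=\infty .$$
2. *There is a compact convex $K\subset\mathbb R^2$ such that, for almost every $h\in[\frac12,1]$,*
$$\limsup_{l\to\infty}\frac{\varepsilon(2^{-l}h)}{\gamma_l\,2^{-3l/2}}=\infty .$$

*Proof.* For the set in Lemma 5.3, (2.6) gives $\varepsilon(h)\ge|\Lambda_h(g)|$, where

$$\Lambda_h(g)=h\int_0^{h\lfloor1/h\rfloor}\chi(t/h)\,g(t)\,dt .$$

As a functional on $L^\infty(0,1)$, $\Lambda_h$ has norm at least $\frac h2\int_0^1|\chi|$. Part 1 follows from the uniform boundedness principle, after scaling $g$.

For part 2, choose $\theta>0$ and an interval $J\subset(0,1)$ of length $4\theta$ on which $\chi$ has constant sign and $|\chi|\ge\theta$. Choose increasing indices $l_j\ge2j$ with $\gamma_{l_j}\le8^{-j}$, and put $H_j=2^{-l_j}$. Let $g_j$ take random values $\pm1$ on consecutive intervals of length $\theta H_j$, all signs being independent and equally likely. Set

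$$g=\sum_{j\ge1}2^{-j-2}g_j,$$

so that $|g|\le\frac14$.

Fix $h\in[\frac12,1]$. The grid with step size $H_jh$ has at least $1/H_j$ full steps. In each of them the scaled copy of $J$ contains one of the intervals that define $g_j$. Thus at least $1/H_j$ of the signs enter $\Lambda_{H_jh}(g)$ with a coefficient of modulus at least

$$a_j=2^{-j-3}\theta^2H_j^2 .$$

By Erdős' form of the Littlewood-Offord lemma [8], a sum of $M$ randomly signed numbers of modulus at least $a$ lies in a given open interval of length $2a$ with probability at most $M^{-1/2}$. We apply this conditionally on all other signs. Put $m_j=2^{-j}H_j^{-1/2}\ge1$. The interval $[-m_ja_j,m_ja_j]$ is covered by at most $2m_j$ open intervals of length $2a_j$, so

$$\mathbb P\big(|\Lambda_{H_jh}(g)|\le m_ja_j\big)\le2m_jH_j^{1/2}=2^{1-j}.$$

By the Borel-Cantelli lemma and Fubini's theorem, there is a choice of signs such that, for almost every $h$ and all sufficiently large $j$,

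$$\varepsilon(H_jh)\ge m_ja_j=\tfrac18\theta^24^{-j}H_j^{3/2}\ge\tfrac18\theta^22^j\gamma_{l_j}H_j^{3/2}.$$

This proves part 2. □

## Summary and Outlook

Under Assumption 2.1, the order of Runge-Kutta time-stepping at a regular solution of a DVI is governed by the geometry of the constraint set. It is two for tame sets. For general convex sets it is one in the worst case and $3/2$ for typical step sizes. These rates hold for initial and boundary value problems alike, and a higher classical order does not improve them in general.

Our arguments do not cover DVIs of higher index, such as affine problems in which $E$ is only positive semidefinite. The constant in Theorem 3.4 is not explicit, and it would be useful to know how it grows with the dimension for the projection onto the semidefinite cone. We also do not know whether the two convex functions in that theorem can be chosen tame.
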